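\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of the spectral gap theorem for spectral neighbor joining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral neighbor joining (SNJ) reconstructs a latent tree by repeatedly merging the two groups of leaves whose similarities to the other leaves are closest to a rank one matrix. Its guarantees rest on a theorem of Jaffe, Amsel, Aizenbud, Nadler, Chang and Kluger, which bounds the second singular value of an incorrect merge from below. We give a short proof of this theorem by reducing it to a single $2\times2$ matrix. The proof also corrects the constant. We obtain the stated bound for every choice of the edge parameters for which it is true. For all other choices we give a counterexample, and prove the bound with the same dependence on the number of leaves and the best possible constant. Consistency, a condition for exact recovery and a finite sample guarantee follow.
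\end{abstract}

\noindent\textbf{Keywords:} latent tree models, spectral neighbor joining, singular values, quartets, phylogenetics

\section{Introduction}

In phylogenetics and in machine learning one often needs to recover a tree from random variables observed only at its leaves. The classical method is neighbor joining \cite{saitou}, for which Atteson \cite{atteson} determined how much error in the estimated distances can be tolerated. Jaffe et al.\ \cite{snj} introduced a spectral variant, SNJ. It scores a proposed merge by the second singular value of a submatrix of the similarity matrix. Their main result \cite[Theorem 4.1]{snj} says that a correct merge has score zero, while the score of an incorrect merge is bounded below by an explicit inverse power of the number of leaves. Their recovery and finite sample theorems are consequences of this gap.\footnote{Statements and numbering refer to the arXiv version of \cite{snj}.}

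Two lines of work are close to this note. The first builds on SNJ. It includes the divide-and-conquer methods of \cite{stdr,sdsr} and the extension to corrupted Gaussian data in \cite{zhang}, which adapts the recovery condition of \cite{snj}. The only proof of the gap theorem that we know of is the original one. It bounds the second singular value by Frobenius norms, expands these in a fourth order identity over all pairs of blocks, and estimates the resulting ratio of sums through a chain of minima and maxima. It then finds extremal trees by moving pairs of leaves.

The second line concerns quartets. The topology of four leaves can be read from $2\times2$ determinants of similarities \cite{pearl,anandkumar}, and \cite[Section 5]{snj} relates the SNJ score to a sum over such determinants. Roch \cite{roch} averages over the leaves of whole subtrees to obtain accurate distances deep in a tree. Our argument is in a similar spirit, since it treats four subtrees as the four leaves of one weighted quartet.

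\paragraph{Our contribution}
In Section \ref{sec:population} we prove the gap theorem as follows. We keep only the columns that belong to the first and last subtrees branching off the path between the two groups. In suitable orthonormal bases, what remains is the matrix $\left[\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right]$ with rescaled rows and columns. A short induction bounds the four scale factors, and the rest is a $2\times2$ computation. No Frobenius identities, sums over the path or extremal trees are needed.

The theorem cannot be proved exactly as it is stated in \cite{snj}, because its constant is too large for some parameters. Suppose that the similarities of adjacent nodes lie between $\delta=0.8$ and $\xi=0.9$. The stated gap is then $\delta^3(1-\xi^2)>0.097$. Yet in a quartet with similarity $0.81$ on the outer edges and $0.89$ on the inner edge, an incorrect merge has score $0.81^2\cdot0.11<0.073$. In Section \ref{sec:comparison} we show that the stated bound holds for all trees if and only if $1/2\le\delta\le1/(1+\xi)$. In that range Theorem \ref{thm:gap} implies it, constant included. Outside that range the constant in Theorem \ref{thm:gap} is optimal.

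From \cite{snj} we take the rank one form of the blocks, the idea of bounding the norms of similarity vectors, and the use of the Weyl and Hoeffding inequalities in Section \ref{sec:samples}. We assume none of the results of that paper.

\section{Problem setup}\label{sec:setup}

Consider an unrooted tree $\T$ with $m\ge4$ leaves $x_1,\dots,x_m$, in which every internal node has degree three. The nodes carry random variables with values in $\{1,\dots,d\}$ that form a Markov random field on $\T$. For nodes $u,v$, let $P_{u|v}$ be the matrix of conditional probabilities of $u$ given $v$. As in \cite{snj}, we assume that
\begin{equation}\label{eq:assumption}
0<\delta<\det P_{u|v}<\xi<1\qquad\text{for all adjacent }u,v.
\end{equation}
The goal is to recover $\T$ from $n$ independent samples of the leaves.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_2$ for the second largest singular value, which is zero for a matrix of rank one. We use two standard facts \cite[Chapter 3]{horn}. Deleting rows or columns does not increase any singular value, and $|\sigma_2(X)-\sigma_2(Y)|\le\|X-Y\|$ (Weyl's inequality).

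\section{The spectral neighbor joining algorithm}

\subsection{The affinity matrix}

The \emph{affinity} of two nodes is $r(u,v)=\sqrt{\det P_{u|v}\det P_{v|u}}$, and $R$ is the $m\times m$ matrix with entries $R(i,j)=r(x_i,x_j)$. Transition matrices multiply along paths, so $r(u,v)$ is the product of the affinities of the edges between $u$ and $v$. By Eq.~\eqref{eq:assumption}, each edge has affinity in $(\delta,\xi)$. The gap theorem uses only these two properties.

\subsection{Clans and the merging criterion}

A set $X\subset[m]$ is a \emph{clan} if it indexes the leaves of one of the two subtrees obtained by deleting an edge. We call the endpoint of this edge that lies outside the subtree the \emph{anchor} of $X$. If $h$ is the anchor, we put
\[
\bm u_X=\big(r(x_i,h)\big)_{i\in X}.
\]
Two disjoint clans are \emph{adjacent} if their union is a clan. For $C\subset[m]$, let $R^C$ be the submatrix of $R$ with rows in $C$ and columns outside $C$.

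Given an estimate $\hat R$, SNJ starts from the partition of $[m]$ into singletons. While there are more than three parts, it merges two parts $A,B$ that minimize the score $\sigma_2(\hat R^{A\cup B})$, and joins their subtrees at a new node. It then joins the last three subtrees at one node.

\section{Analysis}\label{sec:analysis}

Section \ref{sec:population} establishes the gap for the exact matrix $R$, and Section \ref{sec:samples} deduces the guarantees for an estimated matrix. The lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{The spectral gap in the population setting}\label{sec:population}

Define $q\ge0$, $L$ and $g$ by
\begin{equation}\label{eq:g}
2^{-q}=\min\{1,2\delta^2\},\qquad L=\max\{1+\xi,\;1+q,\;2^q\},\qquad
g=\frac{\delta^2(1-\xi^2)}{L}\Big(\frac4m\Big)^{q}.
\end{equation}
When $2\delta^2\ge1$, a condition familiar from the Kesten--Stigum threshold (see \cite{roch}), we have $q=0$ and $g=\delta^2(1-\xi)$.

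\begin{theorem}\label{thm:gap}
Let $A,B$ be disjoint clans with $C=A\cup B\ne[m]$.
(i) If $A,B$ are adjacent, then $\sigma_2(R^C)=0$.
(ii) If they are not adjacent, then $\sigma_2(R^C)>g$.
\end{theorem}

The next lemma shows that the constant cannot be improved in two ranges of the parameters. It is not used in the proof of the theorem.

\begin{lemma}\label{lem:tight}
Fix $\delta<\xi$ with $\delta<1/2$ or $\delta>1/(1+\xi)$. The infimum of $\sigma_2(R^{A\cup B})/g$, over all tree models satisfying Eq.~\eqref{eq:assumption} and all pairs $A,B$ as in part (ii), is equal to $1$.
\end{lemma}

The proof of the theorem uses two auxiliary lemmas. The first is a variant of \cite[Lemma 4.5]{snj}, and the second concerns $2\times2$ matrices.

\begin{lemma}\label{lem:weight}
Every clan $X$ satisfies $\|\bm u_X\|^2\ge\delta^2|X|^{-q}$.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $K=\left[\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right]$ with $0\le\rho\le\xi$. For all $a,b>0$,
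\[
\big\|K^{-1/2}\diag(a^{q/2},b^{q/2})\big\|^2\le\frac{L}{1-\rho^2}\Big(\frac{a+b}2\Big)^q .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
If $C$ is a clan with anchor $h$, then $R(i,j)=r(x_i,h)r(h,x_j)$ for $i\in C$ and $j\notin C$. Hence $R^C$ has rank one, which proves (i). We prove (ii) in two steps.

\medskip\noindent\textbf{Step 1: Reduction to a $2\times2$ matrix.}
Let $h_1,\dots,h_l$ be the interior nodes of the path from the subtree of $A$ to the subtree of $B$. If $l=1$, the third edge at $h_1$ would cut off $C$, so $l\ge2$. Thus $\rho=r(h_1,h_l)<\xi$. Let $D$ and $E$ be the clans that branch off the path at $h_1$ and $h_l$, as in Figure \ref{fig:four}. Then $A,D$ have anchor $h_1$ and $B,E$ have anchor $h_l$. The columns of $R^C$ indexed by $D\cup E$ therefore form the matrix
\[
\begin{bmatrix}
\bm u_A\bm u_D^T&\rho\,\bm u_A\bm u_E^T\\
\rho\,\bm u_B\bm u_D^T&\bm u_B\bm u_E^T
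\end{bmatrix}
=
\begin{bmatrix}\bm u_A&0\\0&\bm u_B\end{bmatrix}
K
\begin{bmatrix}\bm u_D&0\\0&\bm u_E\end{bmatrix}^T,
\qquad K=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}.
\]
The two block diagonal matrices have orthogonal columns. Normalizing these columns shows that the product has the same nonzero singular values as
\[
M=W_1KW_2,\qquad W_1=\diag(\|\bm u_A\|,\|\bm u_B\|),\qquad W_2=\diag(\|\bm u_D\|,\|\bm u_E\|).
\]
Consequently $\sigma_2(R^C)\ge\sigma_2(M)=1/\|M^{-1}\|$.

\medskip\noindent\textbf{Step 2: Bounding the inverse.}
By Lemma \ref{lem:weight}, $W_1^{-1}$ is $\delta^{-1}\diag(|A|^{q/2},|B|^{q/2})$ times a diagonal matrix of norm at most one, and similarly for $W_2^{-1}$. Applying Lemma \ref{lem:two} twice gives
\[
\|M^{-1}\|\le\|K^{-1/2}W_1^{-1}\|\,\|K^{-1/2}W_2^{-1}\|
\le\frac{L}{\delta^2(1-\rho^2)}\Big(\frac{|A|+|B|}2\cdot\frac{|D|+|E|}2\Big)^{q/2}.
\]
The four clans are disjoint, so the product in parentheses is at most $(m/4)^2$. Since $\rho<\xi$, we get $\|M^{-1}\|<1/g$.
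\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[hid/.style={circle,draw,inner sep=2pt},clan/.style={draw,rounded corners,inner sep=5pt}]
\node[hid] (h1) at (0,0) {$h_1$};
\node[hid] (hl) at (3,0) {$h_l$};
\node[clan] (A) at (-1.5,0.7) {$A$};
\node[clan] (D) at (-1.5,-0.7) {$D$};
\node[clan] (B) at (4.5,0.7) {$B$};
\node[clan] (E) at (4.5,-0.7) {$E$};
\draw (A)--(h1)--(D);
\draw (B)--(hl)--(E);
\draw[dashed] (h1)--node[above]{$\rho$}(hl);
\end{tikzpicture}
\caption{The four clans in the proof of Theorem \ref{thm:gap}. Subtrees attached strictly between $h_1$ and $h_l$ are discarded.}
\label{fig:four}
\end{figure}

Lemma \ref{lem:two} serves only to sharpen the constant. Without it, Step 2 is the single line
\[
\sigma_2(M)\ge\sigma_2(W_1)\sigma_2(K)\sigma_2(W_2)\ge\delta^2(1-\rho)\big(|C|(m-|C|)\big)^{-q/2}>\delta^2(1-\xi)(2/m)^q .
\]
The right side equals $g$ when $2\delta^2\ge1$, and it always exceeds $g/2$.

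\subsection{Exact reconstruction from finitely many samples}\label{sec:samples}

The gap yields a condition for exact recovery. The case $\hat R=R$ is the consistency of SNJ.

\begin{theorem}\label{thm:recovery}
SNJ recovers $\T$ if $\|\hat R-R\|\le g/2$, or if $|\hat R(i,j)-R(i,j)|\le g/m$ for all $i\ne j$.
\end{theorem}

\begin{proof}
Either hypothesis gives $\|\hat R^C-R^C\|\le g/2$ for every $C$. For the second one, note that $R^C$ has at most $m^2/4$ entries.

Suppose that the current partition consists of at least four clans, as it does at the start. Shrinking the subtree of each clan to a leaf gives a tree with internal degrees three. Such a tree has two leaves with a common neighbor, so two of the clans are adjacent. By Theorem \ref{thm:gap} and Weyl's inequality their score is at most $g/2$, whereas every non-adjacent pair has score greater than $g/2$. Hence the merged set is again a clan. By induction, every edge of the output cuts off a clan of $\T$. Both trees have all internal degrees equal to three, so they coincide.
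\end{proof}

In the Jukes--Cantor model the marginals are uniform, and the transition matrix of an edge $e$ is $\lambda_eI+(1-\lambda_e)\bm1\bm1^T/d$ with $0<\lambda_e<1$. Products of such matrices have the same form. Hence, with $\theta(i,j)=\Pr(x_i\ne x_j)<(d-1)/d$,
\[
R(i,j)=\phi(\theta(i,j)),\qquad\phi(\theta)=\Big(1-\frac{d\,\theta}{d-1}\Big)^{d-1}.
\]
Following \cite{snj}, let $\hat\theta(i,j)$ be the fraction of samples with $x_i\ne x_j$, truncated at $(d-1)/d$, and put $\hat R(i,j)=\phi(\hat\theta(i,j))$.

\begin{theorem}\label{thm:samples}
Under the Jukes--Cantor model, SNJ recovers $\T$ with probability at least $1-\epsilon$ whenever
\[
n\ge\frac{d^2m^2}{2g^2}\log\frac{m^2}{\epsilon}.
\]
\end{theorem}

\begin{proof}
Hoeffding's inequality \cite{hoeffding} says that the mean of $n$ independent Bernoulli variables deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$. Truncation does not increase the deviation, and $\phi$ is $d$-Lipschitz on $[0,(d-1)/d]$. Take $t=g/(dm)$ and sum over the $\binom m2$ pairs. The second hypothesis of Theorem \ref{thm:recovery} then fails with probability at most $m^2e^{-2nt^2}\le\epsilon$.
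\end{proof}

For fixed $d,\delta,\xi$, this sample size is of order $m^2\log(m/\epsilon)$ if $2\delta^2\ge1$, and of order $m^{4\log_2(1/\delta)}\log(m/\epsilon)$ otherwise. These are the rates of \cite{snj}.

\section{Comparison with the guarantees of Jaffe et al.}\label{sec:comparison}

The gap stated in \cite[Theorem 4.1]{snj} is $\frac12(2\delta^2)^{\log_2(m/2)}\delta(1-\xi^2)$ for $\delta^2\le1/2$, and $\delta^3(1-\xi^2)$ for $\delta^2>1/2$. In both cases it equals
\[
f=\delta^3(1-\xi^2)(4/m)^q=\delta L\,g .
\]
If $\delta<1/2$, then $q>1$ and $L=2^q=1/(2\delta^2)$. If $\delta\ge1/2$, then $q\le1$ and $2^q\le1+q\le1/\delta$. The last inequality is clear for $q=0$. Otherwise it reads $x\le2^{x/2}$ with $x=1+q\le2$, which holds because $(\log x)/x$ increases on $(0,2]$. Therefore
\begin{equation}\label{eq:compare}
\begin{aligned}
g&=2\delta f<f&&\text{if }\delta<1/2,\\
g&\ge f&&\text{if }1/2\le\delta\le1/(1+\xi),\\
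g&=f/\big(\delta(1+\xi)\big)<f&&\text{if }\delta>1/(1+\xi).
\end{aligned}
\end{equation}
Together with Theorem \ref{thm:gap} and Lemma \ref{lem:tight}, this determines when the stated gap is valid.

\begin{corollary}
Fix $\delta<\xi$. The bound $\sigma_2(R^{A\cup B})\ge f$ holds for all trees and all non-adjacent clans if and only if $1/2\le\delta\le1/(1+\xi)$. Otherwise $g$ is the largest valid bound of the form $c(\delta,\xi)f$.
\end{corollary}

The recovery condition in \cite[Theorem 4.2]{snj} is $\|\hat R-R\|\le f/2$. Theorem \ref{thm:recovery} implies it in the middle range of Eq.~\eqref{eq:compare}, and replaces $f$ by the corrected gap elsewhere. The sample size in \cite[Theorem 4.3]{snj} is
\begin{equation}\label{eq:old}
n\ge\frac{2d^2m^2}{f^2}\log\frac{2m^2}\epsilon .
\end{equation}
By Eq.~\eqref{eq:compare}, $g\ge f/2$ whenever $\delta\ge1/4$. For all such $\delta$, Theorem \ref{thm:samples} shows that Eq.~\eqref{eq:old} is sufficient exactly as stated. For $\delta<1/4$ we obtain it only with an additional factor $1/(16\delta^2)$. We do not claim that this factor is optimal. However, the following lemma, proved in Appendix \ref{app:counter}, shows that neither original statement holds for all parameters.

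\begin{lemma}\label{lem:counter}
(i) If $\delta>1/(1+\xi)$, SNJ can fail although $\|\hat R-R\|\le f/2$.
(ii) For $d=2$, $m=10$, $\xi=3/4$ and all sufficiently small $\delta$, there are a Jukes--Cantor model and values $n,\epsilon$ satisfying Eq.~\eqref{eq:old} for which SNJ fails with probability greater than $\epsilon$.
\end{lemma}

\appendix

\section{Proofs of the lemmas in Section \ref{sec:analysis}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
We use induction on $|X|$. For a single leaf the claim follows from Eq.~\eqref{eq:assumption}. Otherwise $X$ splits into two clans $Y,Z$, whose common anchor is a neighbor of the anchor of $X$. By the convexity of $t^{-q}$ and the inequality $2\delta^2\ge2^{-q}$,
\[
\|\bm u_X\|^2\ge\delta^2\big(\|\bm u_Y\|^2+\|\bm u_Z\|^2\big)\ge\delta^4\big(|Y|^{-q}+|Z|^{-q}\big)\ge2\delta^4\big(|X|/2\big)^{-q}\ge\delta^2|X|^{-q}.\qedhere
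\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
By scaling and symmetry we may assume that $a+b=2$ and $a\ge b$. The squared norm is $(1-\rho^2)^{-1}$ times the largest eigenvalue of the positive definite matrix
\[
\begin{bmatrix}a^q&-\rho(ab)^{q/2}\\-\rho(ab)^{q/2}&b^q\end{bmatrix}.
\]
If $q\ge1$, this eigenvalue is at most the trace, and $a^q+b^q\le2^q\le L$.

If $q<1$, write $a=e^t/\cosh t$ and $b=e^{-t}/\cosh t$ with $t\ge0$, and put $\tau=L-1\ge\max\{\rho,q\}$. By the quadratic formula, the eigenvalue is at most
\[
\lambda(t)=\frac{\cosh qt+\sqrt{\sinh^2qt+\tau^2}}{(\cosh t)^q},
\qquad\text{and}\qquad
\frac{\lambda'(t)}{\lambda(t)}=q\Big(\frac{\sinh qt}{\sqrt{\sinh^2qt+\tau^2}}-\frac{\sinh t}{\sqrt{\sinh^2t+1}}\Big).
\]
Convexity gives $\sinh qt\le q\sinh t\le\tau\sinh t$, so $\lambda'(t)\le0$. Hence $\lambda(t)\le\lambda(0)=L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tight}]
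The infimum is at least $1$ by Theorem \ref{thm:gap}. Any edge affinities in $(\delta,\xi)$ are realized by a Jukes--Cantor model, so by continuity we may also use the values $\delta$ and $\xi$. In Figure \ref{fig:four}, take $l=2$, let $B,E$ be single leaves, and let $A,D$ be perfect binary trees with $k$ leaves each. Then $m=2k+2$. Give the edge $h_1h_2$ affinity $\xi$ and all other edges affinity $\delta$. No columns are discarded in Step 1, so $\sigma_2(R^{A\cup B})=\sigma_2(M)$, where
\[
M=\begin{bmatrix}w^2&\xi w\delta\\ \xi w\delta&\delta^2\end{bmatrix},\qquad w^2=\delta^2(2\delta^2)^{\log_2k}.
\]
If $\delta>1/(1+\xi)$, then $L=1+\xi$, as computed in Section \ref{sec:comparison}. Taking $k=1$ gives $\sigma_2(M)=\delta^2(1-\xi)=g$. This quartet already appears in \cite[Lemma 4.1]{snj}.

If $\delta<1/2$, then $L=2^q$, so $g=\delta^2(1-\xi^2)(k+1)^{-q}$. Since $w^2=\delta^2k^{-q}$ and $\|M\|\ge\delta^2$,
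\[
\sigma_2(M)=\frac{\det M}{\|M\|}\le w^2(1-\xi^2)=(1+1/k)^q\,g .
\]
Now let $k\to\infty$.
\end{proof}

\section{Proof of Lemma \ref{lem:counter}}\label{app:counter}

\begin{proof}
(i) Take the quartet above, with sibling pairs $\{1,2\}$ and $\{3,4\}$. Add $t\in(g/2,f/2)$ to the entries $(1,3)$, $(3,1)$, $(2,4)$ and $(4,2)$ of $R$. The perturbation has norm $t$. Both sibling pairs now have score $t$, while $\{1,4\}$ has score $|g-t|<t$, so SNJ fails. The inequalities are strict, and they persist when the edge affinities are moved slightly into $(\delta,\xi)$.

(ii) Take the tree above with $k=4$. Give the edge $h_1h_2$ affinity $1/2$ and all other edges affinity $2\delta$. Let $P$ be the law of the leaves, with the two states written as $\pm1$. For $S\subset[m]$, the moment $\mathbb E\prod_{i\in S}x_i$ vanishes if $|S|$ is odd. If $|S|$ is even, it is the product of the affinities of the edges that split $S$ into two odd parts, because the sign changes on different edges are independent.

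Define $Q_0$ by contracting $h_1h_2$ and giving affinity $\delta$ to the two edges that cut off $A$ and $D$. The moments of $P$ and $Q_0$ agree unless $|S\cap A|$ and $|S\cap D|$ are both odd. In that case both moments are $O(\delta^6)$, since the product includes a path of three edges from $h_1$ into $A$ and another into $D$. Thus $P-Q_0=O(\delta^6)$ pointwise. As $P$ tends to the uniform law when $\delta\to0$, the relative entropy satisfies
\[
\KL(Q_0\|P)\le\sum_x\frac{(Q_0(x)-P(x))^2}{P(x)}=O(\delta^{12}).
\]
On the other hand, $c=f^2/(8m^2)$ is a constant times $\delta^{2+4\log_25}$, and $2+4\log_25<12$. Hence $\KL(Q_0\|P)<c$ for small $\delta$. Now split the contracted node by a new edge that separates $A\cup B$ from $D\cup E$. If its affinity is close enough to $1$, the resulting law $Q$ still satisfies $\KL(Q\|P)<c$.

Let $F_n$ be the event that SNJ returns the tree of $Q$ from $n$ samples. Theorem \ref{thm:samples}, applied with edge bounds suitable for $Q$, gives $Q^n(F_n)\to1$. Relative entropy does not increase when the sample is replaced by the indicator of $F_n$ \cite[Chapter 2]{cover}, so
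\[
n\KL(Q\|P)\ge Q^n(F_n)\log\frac1{P^n(F_n)}-\log2 .
\]
Thus $P^n(F_n)>2m^2e^{-cn}$ for large $n$. Under $P$ the event $F_n$ is a failure, and Eq.~\eqref{eq:old} holds with $\epsilon=2m^2e^{-cn}$.
\end{proof}

\end{document}
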